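\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Private Cost Shocks with Positive Densities Make Every Finite Discounted Stochastic Game Weakly Acyclic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decentralized Q-learning algorithms of Arslan and Y\"uksel converge in weakly acyclic stochastic games, where unilateral improvements can always lead to an equilibrium. This property is usually associated with cooperation. We show that arbitrarily small private cost shocks produce it in every finite discounted stochastic game. The shocks are independent, integrable and have positive densities. They are indexed by a decision maker's own decision together with either the decisions of the others or the next state. From every deterministic stationary joint policy, finitely many unilateral strict better replies then lead to an exact Markov perfect equilibrium. Here costs are averaged over the shocks and compared at every initial state. Without shocks, even approximate equilibria can be unreachable on an open set of games, although randomized policies and simultaneous revisions are allowed. For communicating games with shocks indexed by the next state, we also give a decentralized algorithm that revises policies only by estimated improvements. With sufficiently rich finite policy sets, it stops at an $\epsilon$-equilibrium almost surely.
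\end{abstract}

\section{Introduction}

This paper asks whether decision makers (DMs) in a general stochastic game can arrive at an equilibrium if each changes its policy only to lower its own cost. The question comes from Arslan and Y\"uksel \cite{AY}, who argue that a learning rule should serve the DM's own interest at each revision. Their DMs observe the state and their own decisions and costs, and are unaware of one another. Their algorithms converge if the game is \emph{weakly acyclic}, meaning that a path of strict best or better replies leads from any deterministic joint policy to a deterministic equilibrium. Teams are the main example. Later versions of the method remove synchronization \cite{YAYasync} or smooth the updates \cite{MMAY}, and they keep this hypothesis.

The known sufficient conditions for paths of better replies to reach or approach an equilibrium are structural. They include a potential \cite{MS}, strategic complementarity \cite{FM,Kuk}, an aggregative form with monotonicity conditions \cite{DM,Kuk}, and conditions on the equilibria of all subgames \cite{FJS}. Weak acyclicity is also typical among generic ordinal games that have many players and a pure equilibrium \cite{JSST}. None of these results applies to an arbitrary given game.

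Methods for broader classes give up the requirement of improvement. Regret testing \cite{FY,GL} and satisficing \cite{YAYsat,GenWAG} let a dissatisfied DM switch to any policy, including a worse one. The closest result to ours is that of Yongacoglu, Arslan, Pavel and Y\"uksel \cite{Paths}, who prove that satisficing paths to equilibrium exist in every finite normal-form game. They point to revisions that harm the mover as the key to their construction.

We show that such revisions are unnecessary when each DM has a little private information about its own cost. Private cost shocks are Harsanyi's explanation of mixed equilibria \cite{Har}, and they are standard in dynamic games in economics \cite{DE,AM}. They guarantee that deterministic equilibria exist. They do not make best-reply learning converge: stochastic fictitious play converges in special classes of perturbed games \cite{HS} and fails in others \cite{BH}. Our results are as follows.
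\begin{itemize}
\item With shocks satisfying Assumption~\ref{as:shock}, for example Gaussian shocks of any positive variance, every finite discounted stochastic game is weakly acyclic under strict better replies (Theorem~\ref{th:main}). Policies are deterministic, one DM moves at a time, costs are compared state by state as in \cite{AY}, and the equilibrium is exact. No genericity or ergodicity is assumed.
\item In every communicating game with shocks indexed by the next state, DMs that are unaware of one another can learn an $\epsilon$-equilibrium by estimated better replies (Theorem~\ref{th:learn}).
\item Randomization cannot replace the shocks. There is an open set of games without shocks in which randomized better replies, even simultaneous ones, can be trapped away from all approximate equilibria (Theorem~\ref{th:trap}).
\end{itemize}

Several ingredients are borrowed. Loops of four unilateral changes characterize potential games in \cite{MS}. Producing a net displacement by small loops is the principle behind Chow's theorem \cite{Chow}, which Schofield \cite{Sch} applied to voting. We use the reward shaping identity of \cite{NHR}, a maximal-set argument similar to one in \cite{Paths}, and modes like the moods of \cite{Young}. The new step is to show that private shocks let a DM store its gains, and that either all DMs can replenish their stores anywhere or some group of them has a potential.

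The model and the main theorem are in \S\ref{se:model}. Learning is treated in \S\ref{se:learn} and two variants in \S\ref{se:gen}. The counterexample is in \S\ref{se:ex}, and \S\ref{se:conc} concludes. The longer proofs are in the appendices.

\section{Stochastic Dynamic Games with Private Shocks}
\label{se:model}

\subsection{Discounted Stochastic Dynamic Games}

There are $N$ DMs and a finite state set $\X$. The $i$th DM, written DM$^i$, has a finite decision set $\U^i$ with $|\U^i|\ge2$, a cost function $c^i(x,u)$ of the state and the joint decision, and a discount factor $\beta^i\in(0,1)$. The state moves according to a kernel $P[x'|x,u]$. A superscript $-i$ refers to all DMs except DM$^i$.

At time $t$, DM$^i$ observes $x_t$ and a private \emph{shock} $w^i_t\in\R^{\U^i\times\Y^i}$. It then chooses $u^i_t$ and pays
$$c^i(x_t,u_t)+w^i_t(u^i_t,y^i_t).$$
Each DM's shock is of one of two types.
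\begin{itemize}
\item \emph{Type I:} $\Y^i=\U^{-i}$ and $y^i_t=u^{-i}_t$. Every joint decision is perturbed, as in \cite{Har}.
\item \emph{Type II:} $\Y^i=\X$ and $y^i_t=x_{t+1}$. The shock makes no reference to the other DMs.
\end{itemize}

\begin{assumption}
\label{as:shock}
The shocks are independent across DMs and times, and independent of the initial state and of the noise driving the transitions. The law $\mu^i$ of $w^i_t$ does not depend on $t$, has a finite mean, and has an everywhere positive density on $\R^{\U^i\times\Y^i}$.
\end{assumption}

The assumption is preserved when the shocks are multiplied by any positive number, however small.

A (deterministic stationary) \emph{policy} of DM$^i$ is a Borel map $\pi^i$ that selects $u^i_t=\pi^i(x_t,w^i_t)$. The cost of a joint policy $\pi$ from the initial state $x$ is
$$J^i_x(\pi)=E_x\Big[\sum_{t\ge0}(\beta^i)^t\big(c^i(x_t,u_t)+w^i_t(u^i_t,y^i_t)\big)\Big].$$
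The expectation is over all shocks, including the first. Thus a DM compares policies before it sees the shocks to which they will be applied. The \emph{regret} of DM$^i$ is
$$R^i(\pi)=\max_x\Big(J^i_x(\pi)-\inf_{\hat\pi^i}J^i_x(\hat\pi^i,\pi^{-i})\Big).$$

\begin{definition}
A joint policy $\pi$ is an \emph{$\epsilon$-equilibrium} if $R^i(\pi)\le\epsilon$ for all $i$. It is a (Markov perfect) \emph{equilibrium} if this holds with $\epsilon=0$.
\end{definition}

\subsection{Weak Acyclicity}

The following notions are those of \cite[\S IV-A]{AY}, applied to the policies above.

\begin{definition}
A policy $\hat\pi^i$ is a \emph{strict better reply} at $\pi$ if $J^i_x(\hat\pi^i,\pi^{-i})\le J^i_x(\pi)$ for every $x$, with strict inequality for some $x$. In a \emph{strict better reply path}, each step replaces one DM's policy by a strict better reply. The game is \emph{weakly acyclic} if every joint policy is the start of a finite such path that ends at an equilibrium.
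\end{definition}

\begin{theorem}
\label{th:main}
Every finite discounted stochastic game with shocks of type I or II satisfying Assumption~\ref{as:shock} is weakly acyclic.
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{ap:res} and~\ref{ap:main}.
\end{IEEEproof}

The idea is as follows. Two policies can use each decision equally often and still differ in how well they match the decisions to the shocks. The other DMs are not affected by this difference. A DM with a profitable change available can therefore take part of the profit and keep the rest as a deliberate mismatch, which we call its \emph{reserve}. It can later spend the reserve on a change that would otherwise be unprofitable.

Small shocks allow only small reserves, so the reserves must be refilled. Consider matching pennies, with costs $s^1s^2$ and $-s^1s^2$ in terms of the mean decisions. Let the two DMs alternate around the loop
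$$(s^1,s^2)\to(s^1+p,s^2)\to(s^1+p,s^2+q)\to(s^1,s^2+q)\to(s^1,s^2).$$
Each DM gains a total of $pq$ from its own two moves. The loop can be arbitrarily small and can be placed anywhere, so both DMs can refill their reserves and go wherever they like.

In a general game, the gains from loops span a linear space. Since the costs are analytic, the loops in any small region span the same space. If it contains a strictly positive vector, all reserves can be refilled everywhere. Otherwise, a separating vector gives a potential for some group of DMs, which can settle regardless of the others. Induction then takes care of the rest.

\subsection{A Better Reply Process}
\label{ss:process}

For learning we use finite policy sets. Partition the shock space into the dyadic cubes of side $2^{-n}$ in $[-n,n)^{\U^i\times\Y^i}$ and one remaining cell. For $\theta>0$, let $\Pi^i_{\theta,n}$ consist of the policies that, at every state, are constant on each cell and use each decision with probability at least $\theta$.

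These sets need not contain an exact equilibrium, so a stopping rule is needed. Fix $\epsilon>0$. Each DM holds a baseline policy $\pi^i\in\Pi^i_{\theta,n}$ and a mode, \emph{active} or \emph{resting}. It is \emph{satisfied} if $R^i(\pi)\le\epsilon$. A policy $\hat\pi^i$ is \emph{preferred} if $J^i_x(\hat\pi^i,\pi^{-i})<J^i_x(\pi)$ for every $x$. At each step, the DMs apply the following rule simultaneously and with independent randomization.

\medskip
\noindent\emph{Better Reply Process with Rest (for DM$^i$):}
\begin{enumerate}
\item Draw $\hat\pi^i$ uniformly from $\Pi^i_{\theta,n}$.
\item If resting, keep $\pi^i$, and become active exactly when not satisfied.
\item If active and satisfied, then with probability $1/2$ keep $\pi^i$ and rest.
\item If active and not put to rest by 3), stay active, and replace $\pi^i$ by $\hat\pi^i$ exactly when $\hat\pi^i$ is preferred.
\end{enumerate}
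The conditions refer to the policies and modes at the start of the step. Every change of policy is a strict better reply. Appendix~\ref{ap:learn} shows that, under the assumptions of the next section, the process stops at an $\epsilon$-equilibrium almost surely.

\section{Learning in Stochastic Dynamic Games}
\label{se:learn}

\subsection{Learning Paradigm}

In this section the shocks are of type II. DM$^i$ knows $\X$, $\U^i$, $\beta^i$ and its own shock law $\mu^i$. It observes the states and its own shocks, decisions and costs. By subtracting the shock, it recovers the realized value of $c^i$. It knows neither the function $c^i$ nor $P$, and has no information about the other DMs.

\subsection{Learning Better Replies from Q-Factors}

As in \cite{AY}, time is divided into common exploration phases during which the baseline policies are fixed. No separate experimentation is needed, because each baseline policy uses all decisions. We compute the Q-factors from the data of a whole phase, which permits an explicit choice of phase lengths.

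\begin{algorithm}[for DM$^i$]
\label{al:1}
Choose $\epsilon,\theta,n$ and a first phase index $k_0\ge1$. Start in the active mode with any $\pi^i_{k_0}\in\Pi^i_{\theta,n}$. For $k=k_0,k_0+1,\dots$:
\begin{enumerate}
\item Use $\pi^i_k$ for $k$ stages.
\item For each $(x,u^i)$, let $\hat c(x,u^i)$ be the average realized value of $c^i$ over the visits to $(x,u^i)$ in this phase. Let $\hat P[\,\cdot\,|x,u^i]$ be the empirical law of the next state over these visits. Use arbitrary values if there was no visit.
\item Draw $\hat\pi^i$ uniformly from $\Pi^i_{\theta,n}$. For $V\in\R^\X$, put
$$Q_V(x,u^i,w)=\hat c(x,u^i)+\sum_{x'}\hat P[x'|x,u^i]\big(w(u^i,x')+\beta^iV(x')\big).$$
Let $V_k$ solve $V(x)=\int Q_V(x,\pi^i_k(x,w),w)\,d\mu^i(w)$ for all $x$. Define $\hat V_k$ in the same way from $\hat\pi^i$, and $V^*_k$ with the integrand $\min_{u^i}Q_V(x,u^i,w)$.
\item Declare DM$^i$ satisfied if $\max_x(V_k(x)-V^*_k(x))\le\epsilon+k^{-1/4}$. Declare $\hat\pi^i$ preferred if $\min_x(V_k(x)-\hat V_k(x))>k^{-1/4}$.
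\item Obtain $\pi^i_{k+1}$ and the next mode from rules 2)--4) of \S\ref{ss:process}, using these declarations.
\end{enumerate}
\end{algorithm}

Each equation in step 3) is the fixed point equation of a $\beta^i$-contraction. The next assumption is the reachability condition of \cite{AY}.

\begin{assumption}
\label{as:comm}
The game is communicating: the directed graph with an edge $x\to x'$ whenever $P[x'|x,u]>0$ for some $u$ is strongly connected.
\end{assumption}

\begin{assumption}
\label{as:par}
We have $0<\theta<\bar\theta$ and $n\ge\bar n$. The number $\bar\theta>0$ depends only on the game, including its shock laws, and is defined in Appendix~\ref{ap:main}. The integer $\bar n$ also depends on $\theta$ and $\epsilon$, and is defined in Lemma~\ref{lm:grid}.
\end{assumption}

\begin{theorem}
\label{th:learn}
Consider any finite discounted stochastic game with shocks of type II, and any $\epsilon>0$. Let Assumptions~\ref{as:shock}--\ref{as:par} hold, and let every DM use Algorithm~\ref{al:1}.
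\begin{enumerate}
\item[(i)] For every $k_0$, almost surely $\pi_k$ is eventually constant and its final value is an $\epsilon$-equilibrium.
\item[(ii)] With probability tending to one as $k_0\to\infty$, every change of policy in the whole run strictly lowers the mover's cost from every state, against the current baseline policies of the others.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:learn}.
\end{IEEEproof}

\section{Generalizations}
\label{se:gen}

\subsection{Shocks Indexed Only by the DM's Own Decision}

In dynamic logit and probit games \cite{AM}, the shock is a vector $w^i_t(u^i)$, so that $\Y^i$ is a singleton. With one state this is type II. With several states it gives a DM less freedom, and we obtain weak acyclicity for the cost averaged over the initial state.

\begin{theorem}
\label{th:own}
Consider any finite discounted stochastic game in which each $\Y^i$ is a singleton and Assumption~\ref{as:shock} holds. Let $\nu^1,\dots,\nu^N$ be strictly positive probability vectors on $\X$. From every joint policy, a finite sequence of unilateral changes, each strictly lowering the mover's cost $\sum_x\nu^i(x)J^i_x$, leads to a Markov perfect equilibrium.
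\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

\subsection{Artificial Shocks}

In a communicating game without shocks, each DM can generate its own Gaussian shocks of type II and run Algorithm~\ref{al:1}. The shocks change every discounted cost by at most $\gamma=\max_iE|w^i_0|_\infty/(1-\beta^i)$. Moreover, every randomized stationary policy is reproduced by a deterministic function of the state and the shock. Under the conditions of Theorem~\ref{th:learn}, the final decision probabilities therefore form an $(\epsilon+2\gamma)$-equilibrium of the original game in randomized policies. The revisions in this scheme are judged by the perturbed costs. The next section shows that they cannot all be required to improve the original costs.

\section{An Example: A Trap That Shocks Remove}
\label{se:ex}

A private signal that does not enter the costs is just a randomization device. Such a signal is not enough.

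\begin{theorem}
\label{th:trap}
There are $\epsilon_0>0$, a nonempty open set of one-state games without shocks having $200$ DMs with two decisions each, and a nonempty set $F$ of randomized joint policies, with the following property. In each of these games, $F$ contains no $\epsilon_0$-equilibrium, and no sequence of randomized better replies leaves $F$, even if several DMs move at once.
\end{theorem}

\begin{IEEEproof}
Split the DMs into groups $A$ and $B$ of $100$ each, with decisions $\pm1$. Let $\bar u_C$ be the average decision in a set $C$ of DMs, and let $\psi(y)=\max\{-1,\min\{1,2y\}\}$. Put
$$c^j(u)=\begin{cases}-u^j\big(\psi(\bar u_{A\setminus\{j\}})-\frac43\bar u_B\big),&j\in A,\\[2pt]
-u^j\big(\psi(\bar u_{B\setminus\{j\}})+\frac43\bar u_A\big),&j\in B,\end{cases}$$
and allow every cost entry to be changed by at most $1/24$.

For a randomized joint policy, let $z^j=Eu^j$, $a=E\bar u_A$ and $b=E\bar u_B$. The expected stage cost of DM$^j$ is affine in $z^j$; call its slope $-g^j$. Define
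$$G_A=\psi(a)-\tfrac43b,\qquad G_B=\psi(b)+\tfrac43a.$$
For $j\in A$, the variable $\bar u_{A\setminus\{j\}}$ has variance at most $1/99$ and mean within $2/100$ of $a$. Since $\psi$ is $2$-Lipschitz,
$$|g^j-G_A|\le2\big(99^{-1/2}+0.02\big)+\tfrac1{24}<\tfrac13.$$
Likewise $|g^j-G_B|<1/3$ for $j\in B$.

Let $F=\{\max(|a|,|b|)\ge1/2\}$. The map $(a,b)\mapsto(G_A,G_B)$ commutes with quarter turns of the plane, and the four quarter turns of $\{a\ge1/2,\ b\le1/2\}$ cover $F$. It suffices to consider this last region. There $G_A\ge1/3$, so a better reply by a member of $A$ cannot decrease its $z^j$. Hence $a\ge1/2$ after the step, and the new policy is in $F$.

At an equilibrium in this region we would have $a=1$. This gives $G_B\ge1/3$ and hence $b=1$, a contradiction. The largest regret is therefore positive on $F$. By compactness it is bounded away from zero, uniformly over the allowed cost changes.
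\end{IEEEproof}

By Theorem~\ref{th:main}, each of these games becomes weakly acyclic once Gaussian shocks of any positive variance are added.

\section{Concluding Remarks}
\label{se:conc}

Under Assumption~\ref{as:shock}, weak acyclicity requires no alignment of interests. It holds in every finite discounted stochastic game, whatever the costs and the transitions.

The results concern reachability and eventual convergence. We give no bound on the length of the paths or on the learning time, and the paths we construct can be very long. They rely on better replies that are not best replies, and on averaging costs over the shocks. Our proofs do not cover bounded shocks. We also leave open whether Theorem~\ref{th:own} holds when costs are compared state by state.

\appendices

\section{A Reachability Result for Games with Reserves}
\label{ap:res}

Write $v\ll v'$ if every coordinate of $v$ is strictly smaller than that of $v'$. In a \emph{game with reserves}, DM$^i$ chooses a point $a^i=(s^i,r^i)$ in a nonempty set $D^i\subset S^i\times\R^m$, where $S^i$ is an open convex subset of a Euclidean space. It has a vector cost $J^i(a)\in\R^m$. Put $D=\prod_iD^i$ and $S=\prod_iS^i$. Let $a^i\oplus\eta$ be the result of adding $\eta$ to every coordinate of $r^i$, and let $a\oplus\eta$ be the result of doing so for all $i$. We require four properties.
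\begin{itemize}
\item[(R1)] The interior of $D^i$ is connected and dense in $D^i$. Moreover, $J^i(a)=f^i(s)+r^i$, where $f^i:S\to\R^m$ is real analytic.
\item[(R2)] There are a compact set $K^i\subset D^i$ and a continuous \emph{best reply} map $b^i:D^{-i}\to K^i$ such that $J^i(b^i(a^{-i}),a^{-i})\ll J^i(a)$ whenever $a^i\ne b^i(a^{-i})$.
\item[(R3)] There is $\kappa>0$ such that $a^i\oplus\eta\in\inte D^i$ for all $i$, $a^i\in K^i$ and $\eta\in(0,\kappa]$.
\item[(R4)] The game has an \emph{equilibrium}, a point at which every DM plays its best reply. So does every \emph{subgame} obtained by fixing the points of some DMs.
\end{itemize}
Subgames inherit these properties. An \emph{improvement} is a change by one DM that strictly lowers every coordinate of its cost.

\begin{proposition}
\label{pr:res}
In a game with reserves, every point is the start of a finite improvement path that ends at an equilibrium.
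\end{proposition}

\subsection{Neutral moves and loops}

A path is specified by its start and by the list of movers and adopted points. Improvement paths are \emph{stable}: if the start and the adopted points are perturbed slightly within the sets $D^i$, every step remains an improvement and the endpoint changes only slightly.

Write $a\leadsto a'$ if improvement paths from $a$, possibly of length zero, end arbitrarily close to $a'$. By stability, this relation is transitive. The set $\{a'\in D:a\leadsto a'\}$ is closed in $D$.

In a \emph{neutral move}, DM$^i$ replaces $s^i$ by $\tilde s^i$ and adds $f^i(s)-f^i(\tilde s^i,s^{-i})$ to $r^i$. Its cost is unchanged. If a neutral move takes $a$ to $a'\in\inte D$, then $a\leadsto a'$, because the mover can lower its new reserve slightly.

Let $i\ne j$, and let $p$ and $q$ be increments of $s^i$ and $s^j$. Consider the \emph{rectangle}
$$s\to s+p\to s+p+q\to s+q\to s,$$
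and put $\Delta f=f(s+p+q)-f(s+p)-f(s+q)+f(s)$. Traversing the rectangle by neutral moves adds $\Delta f^i$ to $r^i$ and $-\Delta f^j$ to $r^j$. Call the resulting change of $r\in(\R^m)^N$ the \emph{gain} of the rectangle. Traversing it backwards gives the opposite change.

Let $H\subset(\R^m)^N$ be the span, over all $s\in S$, $i\ne j$, $p$ and $q$, of the vectors whose $i$th block is $\partial_p\partial_qf^i(s)$, whose $j$th block is $-\partial_p\partial_qf^j(s)$, and whose other blocks vanish. Thus $\lambda=(\lambda^1,\dots,\lambda^N)$ is orthogonal to $H$ exactly when
\begin{equation}
\label{eq:sym}
\lambda^i\cdot\partial_p\partial_qf^i=\lambda^j\cdot\partial_p\partial_qf^j\quad\text{on }S,\quad\text{for all }i\ne j,\ p,\ q.
\end{equation}
A \emph{box} is a product of open balls, one for each DM.

\begin{lemma}
\label{lm:pump}
Let $B\subset S$ and $B'\subset(\R^m)^N$ be boxes with $B\times B'\subset\inte D$. If $s\in B$, $r,r'\in B'$ and $r'-r\in H$, then $(s,r)\leadsto(s,r')$.
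\end{lemma}

\begin{IEEEproof}
Given $\zeta>0$, take a box $B_0\subset B$ around $s$ on which each coordinate of each $f^i$ varies by at most $\zeta$.

The gains of the rectangles in $B_0$ span $H$. Indeed, each gain is an integral of generators of $H$ and so lies in $H$. If $\lambda$ is orthogonal to all these gains, shrinking the rectangles gives (\ref{eq:sym}) on $B_0$. Analyticity extends it to $S$, so $\lambda\perp H$.

Choose a basis $\gamma_1,\dots,\gamma_d$ of $H$ consisting of such gains. Then $d\le Nm$ and $|\gamma_l|_\infty\le2\zeta$. From $s$, go to the first corner of the $l$th rectangle one DM at a time, traverse the rectangle in either direction, and retrace the approach. Performed by neutral moves, this loop changes the reserves by $\pm\gamma_l$. Each DM moves at most four times, so during the loop the reserves stay within $4\zeta$ of their starting value.

Write $r'-r=\sum_l\alpha_l\gamma_l$. As $\tau$ runs through $[0,1]$, follow the points $r+\sum_l\lfloor\tau\alpha_l\rfloor\gamma_l$, using one loop for each unit change of a coefficient. The reserves stay within $(2Nm+4)\zeta$ of the segment $[r,r']$ and end within $2Nm\zeta$ of $r'$. For small $\zeta$, all moves take place in $B\times B'$. The lemma follows on letting $\zeta\to0$.
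\end{IEEEproof}

\begin{lemma}
\label{lm:free}
If $H$ contains a vector $h\gg0$, then $a\leadsto a'$ for all $a,a'\in\inte D$.
\end{lemma}

\begin{IEEEproof}
Fix $(\bar s,\bar r)\in\inte D$ and boxes with $(\bar s,\bar r)\in B\times B'\subset\inte D$. Scale $h$ so that $\bar r+h\in B'$. Let $(s,r)$ and $(s',r')$ lie in a small neighborhood of $(\bar s,\bar r)$.

Lemma~\ref{lm:pump} gives $(s,r)\leadsto(s,r+h)$. Now change $s$ to $s'$ by neutral moves, one DM at a time. If the neighborhood is small enough, these moves stay in $B\times B'$ and end with reserves $r''\gg r'$. Each DM then lowers its reserve to its block of $r'$, which is an improvement. Hence $(s,r)\leadsto(s',r')$.

The equivalence relation ``$a\leadsto a'$ and $a'\leadsto a$'' therefore has open classes in $\inte D$. This set is connected, so there is only one class.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:res}}

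We use induction on $N$. The case $N=1$ follows from (R2). Let $N\ge2$, and fix a starting point $a$ that is not an equilibrium.

\emph{Step 1: we may assume that $a\in\inte D$.} Choose an improvement path from $a$ whose set $I$ of movers is as large as possible. Suppose that $I$ is not the set of all DMs. By induction, the path can be extended to an equilibrium of the subgame played by $I$. At its end no DM outside $I$ has an improvement, by the choice of $I$. By (R2), we have reached an equilibrium. If instead every DM moves, stability and (R1) allow us to take all adopted points in the interiors. We then replace $a$ by the endpoint.

\emph{Step 2: it suffices to find an equilibrium $a^*$ and $\eta\in(0,\kappa]$ with $a\leadsto a^*\oplus\eta$.} From $a^*\oplus\eta$, let the DMs adopt their components of $a^*$ one after another. Each move lowers every coordinate of the mover's cost by $\eta$. By stability, the same moves are improvements from any nearby start. They end exactly at $a^*$, since every DM moves.

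\emph{Step 3: the case in which $H$ contains a vector $h\gg0$.} Take any equilibrium $a^*$, using (R4). By (R3), $a^*\oplus\kappa\in\inte D$. Lemma~\ref{lm:free} and Step 2 finish the proof.

\emph{Step 4: otherwise, some group has a potential.} The subspace $H$ now misses the open positive orthant. Separating them gives a nonzero $\lambda\ge0$ orthogonal to $H$. By (\ref{eq:sym}), the vector field on $S$ with blocks $\nabla_{s^i}(\lambda^i\cdot f^i)$ has a symmetric Jacobian. Since $S$ is convex, this field is the gradient of a function $\phi$. Put $\Phi(a)=\phi(s)+\sum_i\lambda^i\cdot r^i$. Integration along a segment in $S^i$ gives
\begin{equation}
\label{eq:pot}
\Phi(\tilde a^i,a^{-i})-\Phi(a)=\lambda^i\cdot\big(J^i(\tilde a^i,a^{-i})-J^i(a)\big)
\end{equation}
for every unilateral change.

Let $C=\{i:\lambda^i\ne0\}$. By (\ref{eq:pot}), $\Phi$ does not depend on the points of DMs outside $C$. For $i\in C$, (R2) shows that $b^i(a^{-i})$ is the unique minimizer of $\Phi(\cdot,a^{-i})$ on $D^i$. The best replies of the members of $C$ therefore do not depend on the other DMs.

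If $C$ is not the set of all DMs, apply the induction hypothesis first to the subgame played by $C$, and then to the subgame played by its complement. The members of $C$ remain at best replies during the second stage, so the final point is an equilibrium.

\emph{Step 5: the case in which $C$ contains all DMs.} An interior point of $D^i$ is never a best reply, because its reserve can be lowered. Starting at $a$, let each DM in turn adopt its best reply. These $N$ moves are improvements and end in $K=\prod_iK^i$. From then on, always perform a best reply that lowers $\Phi$ the most. If this reaches an equilibrium, we are done.

Otherwise we obtain an infinite improvement path in the compact set $K$. Since $\Phi$ is bounded on $K$, the continuous function
$$a'\mapsto\max_i\big[\Phi(a')-\Phi(b^i(a'^{-i}),a'^{-i})\big]$$
tends to zero along the path. Any limit point $a^*$ is thus an equilibrium.

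Choose $\eta\in(0,\kappa]$ smaller than every coordinate of the cost reductions in the first $N$ moves. Replace each adopted point $\tilde a^i$ on the whole path by $\tilde a^i\oplus\eta$, which is feasible by (R3). A DM's cost does not depend on the reserves of the others. Hence the first $N$ moves remain improvements, and the cost reductions in all later moves are unchanged. It follows that $a\leadsto a^*\oplus\eta$, and Step 2 applies. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:own}}
\label{ap:main}

The first two subsections apply to both types of shock, and also when $\Y^i$ is a singleton. When a single DM is being considered, $u$ and $v$ denote its own decisions.

\subsection{Reduced decisions}

To a Borel rule $g:\R^{\U^i\times\Y^i}\to\U^i$ associate the \emph{reduced decision} $z=(\sigma,e)$, where
$$\sigma(u)=\mu^i[g=u],\qquad e(u,y)=\int_{\{g=u\}}w(u,y)\,d\mu^i(w).$$
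Let $Z^i$ be the set of reduced decisions, viewed in the affine space $\mathcal E^i=\{(\sigma,e):\sum_u\sigma(u)=1\}$.

We use the following theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. Fix finitely many finite atomless signed measures and a finite number of labelled cells. The arrays of values of these measures on the cells, taken over all measurable partitions, form a compact convex set. Applied to $\mu^i$ and the measures $w(u,y)\,d\mu^i$, this shows that $Z^i$ is compact and convex.

Every affine function on $\mathcal E^i$ can be written as
\begin{equation}
\label{eq:L}
L(\sigma,e)=\sum_uq(u)\sigma(u)+\sum_{u,y}\xi(u,y)e(u,y).
\end{equation}
Put $\ell_u(w)=q(u)+\sum_y\xi(u,y)w(u,y)$. If $g$ generates $z$, then $L(z)=\int\ell_{g(w)}(w)\,d\mu^i(w)$. Thus $z$ minimizes $L$ on $Z^i$ exactly when $g(w)$ minimizes $\ell_u(w)$ over $u$ for almost every $w$.

If $L$ is constant on $Z^i$, then all the $\ell_u$ coincide. They involve disjoint sets of coordinates, so $\xi=0$ and $q$ is constant. Then $L$ is constant on $\mathcal E^i$. Consequently $Z^i$ has nonempty interior in $\mathcal E^i$.

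\begin{lemma}
\label{lm:Z}
Suppose that every $\xi(u,\cdot)$ in (\ref{eq:L}) is a probability vector. Then $L$ has a unique minimizer $z=(\sigma,e)$ on $Z^i$, and $\sigma\gg0$. Moreover, for every $d\gg0$, we have $(\sigma,e+\eta d)\in\inte Z^i$ for all small $\eta>0$.
\end{lemma}

\begin{IEEEproof}
The $\ell_u$ are nonconstant affine functions of disjoint sets of coordinates. Ties therefore have probability zero. Each cell $W_u=\{w:\ell_u(w)<\ell_v(w)\text{ for all }v\ne u\}$ is nonempty and open, so it has positive probability. This proves the first assertion.

Let $L'$ be any nonconstant affine function that is also minimized on $Z^i$ at $z$, with coefficients $\xi'$ and associated functions $\ell'_u$. Then $\ell'_u\le\ell'_v$ almost everywhere on $W_u$. Since the density is positive, this holds on the whole closure of $W_u$.

For $u\ne v$, the closures of $W_u$ and $W_v$ share a nonempty relatively open part of the hyperplane $\{\ell_u=\ell_v\}$, namely the part where all other functions $\ell$ are larger. The affine function $\ell'_u-\ell'_v$ vanishes there and is nonpositive on $W_u$. Hence
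$$\ell'_u-\ell'_v=\alpha_{uv}(\ell_u-\ell_v)\quad\text{for some }\alpha_{uv}\ge0.$$
Comparing coefficients gives $\xi'(u,\cdot)=\alpha_{uv}\xi(u,\cdot)$ and $\xi'(v,\cdot)=\alpha_{uv}\xi(v,\cdot)$. All the $\alpha_{uv}$ thus equal one number $\alpha$, which is positive because $L'$ is nonconstant. So $\xi'=\alpha\xi$, and $L'$ strictly increases in the direction $(0,d)$.

Suppose that the ray $\{z+\eta(0,d):\eta\ge0\}$ missed $\inte Z^i$. Separation would give a nonconstant affine $L'$ that is minimized on $Z^i$ at $z$ and does not increase along the ray. We have just excluded this. So the ray meets $\inte Z^i$, and convexity gives the assertion for all smaller $\eta>0$.
\end{IEEEproof}

\subsection{Best replies}

A policy of DM$^i$ determines a \emph{reduced policy} $a^i\in A^i=(Z^i)^\X$. Every point of $A^i$ arises from a deterministic policy. Given $x_t$ and $u^i_t$, the pair $(u^{-i}_t,x_{t+1})$ is independent of $w^i_t$. Hence the costs depend only on the reduced policies, and DM$^i$ is affected by the others only through $\sigma^{-i}$. Let $P_\sigma$ be the resulting transition matrix.

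Fix $a^{-i}$ and a continuation cost $V\in\R^\X$. The expected cost of using $z$ at state $x$ and then paying $\beta^iV$ is a function $L_{x,V}(z)$ of the form (\ref{eq:L}), with
$$q(u)=E\big[c^i(x_t,u_t)+\beta^iV(x_{t+1})\,\big|\,x_t=x,\ u^i_t=u\big],\qquad
\xi(u,y)=P\big[y^i_t=y\,\big|\,x_t=x,\ u^i_t=u\big].$$
These quantities are computed from $\sigma^{-i}(x)$ and the kernel, so they are defined for every $u$.

The map $V\mapsto(\min_{z\in Z^i}L_{x,V}(z))_x$ is a $\beta^i$-contraction that depends continuously on $a^{-i}$. Let $V^*$ be its fixed point. By Lemma~\ref{lm:Z}, each $L_{x,V^*}$ has a unique minimizer. These minimizers define $b^i(a^{-i})\in A^i$, which is continuous in $a^{-i}$ by uniqueness and compactness. Subtracting the equations for $J^i(a)$ and $V^*$ gives
\begin{equation}
\label{eq:gap}
J^i(a)-V^*=\sum_{t\ge0}(\beta^iP_\sigma)^t\delta,\qquad\delta(x)=L_{x,V^*}(a^i(x))-V^*(x)\ge0.
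\end{equation}
Here $\delta(x)=0$ exactly when $a^i(x)=b^i(a^{-i})(x)$. Thus $b^i(a^{-i})$ is optimal from every state, and it is a strict better reply whenever it differs from $a^i$.

Call a reduced policy \emph{completely mixed} if all its probabilities $\sigma(x,u)$ are positive. The sets $b^i(A^{-i})$ are compact and, by Lemma~\ref{lm:Z}, consist of completely mixed points. Let $\bar\theta>0$ be the smallest probability $\sigma(x,u)$ occurring in any of them.

\subsection{Proof of Theorem~\ref{th:main}}

First let each DM in turn adopt its best reply, unless it already uses it. All reduced policies are now completely mixed.

List the strongly connected components $\X_1,\dots,\X_M$ of the graph described in Assumption~\ref{as:comm}, which we do not assume to be strongly connected. Order them so that edges from $\X_l$ lead only into $\X_1\cup\dots\cup\X_l$. Best replies on this union depend only on the policies on it.

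Suppose that the current policies are completely mixed and that every DM uses its best reply on $\X_1\cup\dots\cup\X_{l-1}$. We will achieve the same on $\X_l$, changing policies only on $\X_l$. Induction on $l$ then proves the theorem.

Keep the policies outside $\X_l$ fixed. Let $D^i$ be the set of completely mixed points of $(Z^i)^{\X_l}$, and give DM$^i$ the vector cost $(J^i_x)_{x\in\X_l}$. We show that this is a game with reserves, with $m=|\X_l|$.

\emph{(R1).} The set $D^i$ is convex and contains the interior of $(Z^i)^{\X_l}$. Its interior is therefore connected and dense. Replace the coordinates $e$ by the conditional means
$$\bar e(x,u,y)=e(x,u,y)/\sigma(x,u).$$
This change of coordinates is a homeomorphism on $\{\sigma\gg0\}$. In the new coordinates,
\begin{equation}
\label{eq:J}
J^i_x=E_x\Big[\sum_{t\ge0}(\beta^i)^t\big(c^i(x_t,u_t)+\bar e^i(x_t,u^i_t,y^i_t)\big)\Big],
\end{equation}
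where the decisions are drawn independently according to $\sigma$. The formula makes sense for all completely mixed $\sigma$ and all real arrays $\bar e^i$. It is a rational function whose denominator $\det(I-\beta^iP_\sigma)$ does not vanish there.

Extend each $r\in\R^{\X_l}$ by zero to $\X$. For $x\in\X_l$, define
$$(Gr)(x,u,y)=\begin{cases}r(x)-\beta^i\sum_{x'}P[x'|x,(u,y)]\,r(x')&\text{for type I},\\[2pt]
r(x)-\beta^ir(y)&\text{for type II}.\end{cases}$$
The linear map $G$ does not depend on any policy. A trajectory that leaves $\X_l$ never returns. Hence, for $x\in\X_l$, adding $Gr$ to $\bar e^i$ changes (\ref{eq:J}) by
$$E_x\Big[\sum_{t\ge0}(\beta^i)^t\big(r(x_t)-\beta^ir(x_{t+1})\big)\Big]=r(x).$$
This is the shaping identity of \cite{NHR}. In particular, $G$ is injective.

Fix a linear complement of the range of $G$. On $\X_l$, write $\bar e^i=\bar e^i_0+Gr^i$ with $\bar e^i_0$ in this complement, and put $s^i=(\sigma^i,\bar e^i_0)$. Let $S^i$ consist of all such pairs with $\sigma^i\gg0$. It is convex and open in its affine hull. The cost vector now has the form $f^i(s)+r^i$ with $f^i$ analytic on $S$.

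\emph{(R2).} Restrict $b^i$ and the compact set $b^i(A^{-i})$ to $\X_l$, and call the latter restriction $K^i$. In (\ref{eq:gap}), $\delta$ vanishes on the earlier components. If $a^i$ agrees with the best reply on $\X_l$, then $J^i(a)=V^*$ there. Otherwise $\delta$ is positive at some state of $\X_l$. All policies are completely mixed, so this state is reached with positive probability from every state of $\X_l$. Hence $J^i(a)\gg V^*$ on $\X_l$.

\emph{(R3).} In the original coordinates, $\oplus\eta$ leaves $\sigma$ unchanged and adds $\eta\,\sigma(x,u)(G\mathbf 1)(x,u,y)$ to $e(x,u,y)$. Every entry of $G\mathbf 1$ is at least $1-\beta^i$. By Lemma~\ref{lm:Z}, each $a^i\in K^i$ has $a^i\oplus\eta\in\inte D^i$ for some $\eta>0$. The same $\eta$ works for nearby points of $K^i$, and by convexity so does every smaller positive value. Compactness gives a common $\kappa$.

\emph{(R4).} In any subgame, the best reply map of the participating DMs is a continuous self-map of the product of their compact convex sets $(Z^i)^{\X_l}$. Brouwer's theorem gives a fixed point, whose components lie in the sets $K^i\subset D^i$.

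Proposition~\ref{pr:res} now gives a finite improvement path to a point at which every DM uses its best reply on $\X_l$. Each step strictly lowers the mover's costs on $\X_l$ and leaves its costs on earlier components unchanged. From a state in a later component, play is unchanged until it first enters $\X_1\cup\dots\cup\X_l$, so the mover's cost does not increase. Each step is therefore a strict better reply in the full game. Realizing each adopted reduced decision by a Borel rule gives the required path of deterministic policies. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:own}}

Begin with one round of best replies, as before. Let $D^i$ be the set of completely mixed points of $A^i$, take $m=1$, and give DM$^i$ the cost $\sum_x\nu^i(x)J^i_x$. For $r\in\R$, let $Gr$ be the constant array $(1-\beta^i)r$. Adding $Gr$ to $\bar e^i$ adds $r$ to this cost, so (R1), (R3) and (R4) follow as above. Property (R2) follows from (\ref{eq:gap}) and $\nu^i\gg0$. Proposition~\ref{pr:res} gives a finite improvement path to a point with $a^i=b^i(a^{-i})$ for every $i$. Such a point is a Markov perfect equilibrium. \hfill$\blacksquare$

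\section{Proof of Theorem~\ref{th:learn}}
\label{ap:learn}

Fix $\theta\in(0,\bar\theta)$ and $\epsilon>0$, and put $\Pi_{\theta,n}=\prod_i\Pi^i_{\theta,n}$.

\begin{lemma}
\label{lm:grid}
There is $\bar n$ such that, for all $n\ge\bar n$, the set $\Pi_{\theta,n}$ is nonempty and has the following property. For every set $I$ of DMs and every $\pi\in\Pi_{\theta,n}$, there is a finite path in $\Pi_{\theta,n}$ from $\pi$ on which each step moves one member of $I$ to a preferred policy, and at whose end $R^i<\epsilon$ for all $i\in I$.
\end{lemma}

\begin{IEEEproof}
By Assumption~\ref{as:comm}, there is only one component of states. Let $D^i_\theta$ consist of the points of $A^i$ whose probabilities are all at least $\theta$. In the original coordinates it is compact and convex. Every best reply has all probabilities strictly above $\theta$, and $\oplus\eta$ does not change these probabilities. So $D^i_\theta$ has nonempty interior, and the verification of (R1)--(R4) in Appendix~\ref{ap:main} applies with $D^i_\theta$ in place of $D^i$.

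For each $I$ and $a\in D_\theta=\prod_iD^i_\theta$, Proposition~\ref{pr:res} gives an improvement path from $a$ to an equilibrium of the subgame played by $I$. Regrets are continuous and improvement paths are stable. Hence there is $\zeta(I,a)>0$ such that the start and the adopted points can be moved by less than $\zeta(I,a)$ while keeping an improvement path whose final regrets in $I$ are below $\epsilon$. For each $I$, finitely many of the balls of radius $\zeta(I,a)$ cover $D_\theta$. Let $\zeta$ be the smallest radius used.

The dyadic partitions are nested and generate the Borel sets. Every Borel rule can thus be approximated in probability by rules that are constant on the cells. Since the shocks are integrable, the corresponding reduced decisions converge. The approximations of an interior point of $D^i_\theta$ eventually lie in $D^i_\theta$. The reduced policies of $\Pi^i_{\theta,n}$ therefore form increasing sets with dense union in $D^i_\theta$. By compactness, for all $n$ at least some $\bar n$, every point of $D^i_\theta$ is at distance less than $\zeta$ from one of them.

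Given $I$ and $\pi$, choose a ball of the cover that contains the reduced form of $\pi$, and approximate each adopted point of the associated path in this way.
\end{IEEEproof}

\begin{lemma}
\label{lm:ideal}
For $n\ge\bar n$ and any initial policies and modes, the process of \S\ref{ss:process} almost surely reaches a configuration in which all DMs rest at an $\epsilon$-equilibrium. It then stays there.
\end{lemma}

\begin{IEEEproof}
The policies and modes form a finite Markov chain in which the stated configurations are absorbing. It suffices to show that one of them is accessible from every configuration.

Among the accessible configurations, choose one with the largest number of active DMs, and let $I$ be their set. With positive probability, the members of $I$ all stay active, follow the path of Lemma~\ref{lm:grid}, and then keep their policies for one further step. Indeed, an active DM stays active with probability at least $1/2$, and it keeps its policy whenever it draws its own baseline.

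No resting DM becomes active during these steps, by the choice of $I$. Every DM outside $I$ is therefore satisfied at the final policy, and so is every member of $I$. With positive probability, all members of $I$ rest at the next step.
\end{IEEEproof}

\begin{lemma}
\label{lm:est}
There is a summable sequence $(\rho_k)$, independent of $k_0$, with the following property. Conditionally on the history before phase $k$, all declarations in that phase agree with the exact tests of \S\ref{ss:process} with probability at least $1-\rho_k$.
\end{lemma}

\begin{IEEEproof}
Constants $C_1,C_2,\dots$ below are positive and depend only on the game, $\theta$ and $n$. We take $k$ large and put $\rho_k=1$ for the finitely many other values.

At every state, each joint decision has probability at least $\theta^N$. By Assumption~\ref{as:comm}, a given pair $(x,u^i)$ is visited in any block of $|\X|$ stages with conditional probability bounded away from zero. By the Azuma--Hoeffding inequality, it is visited at least $C_1k$ times in phase $k$, except with probability at most $e^{-C_2k}$.

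At each visit, the realized $c^i$ and the indicators of the next state are bounded. Their conditional means depend only on $(x,u^i)$ and $\pi^{-i}_k$. Their centered sums over the visits are thus martingales with bounded increments. At the end of the phase, each sum is at most $k^{2/3}$ in absolute value, except with probability at most $2e^{-C_3k^{1/3}}$. Let $\rho_k$ be the total of these exceptional probabilities over all DMs, pairs and sums. Outside the exceptional events, all entries of $\hat c$ and $\hat P$ have errors at most $C_4k^{-1/3}$.

The three equations in Algorithm~\ref{al:1} are fixed point equations of $\beta^i$-contractions. With the true means in place of $\hat c$ and $\hat P$, their solutions are $J^i(\pi_k)$, $J^i(\hat\pi^i,\pi^{-i}_k)$ and the optimal cost against $\pi^{-i}_k$. These solutions are uniformly bounded, and $E|w^i_0|_\infty<\infty$. At these solutions, the estimated and true operators therefore differ by $O(k^{-1/3})$. It follows that the two quantities tested in step 4) have errors at most $C_5k^{-1/3}<k^{-1/4}$.

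As the policies range over their finite sets, the numbers
$$R^i(\pi)-\epsilon\qquad\text{and}\qquad\min_x\big(J^i_x(\pi)-J^i_x(\hat\pi^i,\pi^{-i})\big)$$
take finitely many values. For large $k$, every positive value exceeds $2k^{-1/4}$. Such a number is then positive exactly when its estimate exceeds $k^{-1/4}$, so all declarations are correct.
\end{IEEEproof}

We now prove the theorem. At the start of a phase $k\ge k_0$, launch the exact process of \S\ref{ss:process} from the algorithm's current policies and modes. Let it use the same draws of experimental policies and the same coins. By Lemma~\ref{lm:est}, the two processes agree forever with probability at least $1-\sum_{l\ge k}\rho_l$.

By Lemma~\ref{lm:ideal}, the algorithm stops at an $\epsilon$-equilibrium with at least this probability. Letting $k\to\infty$ proves (i). The exact process adopts only preferred policies, so taking $k=k_0$ proves (ii). \hfill$\blacksquare$

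\end{document}
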